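# A phase transition for individual structure in sparse networks with covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A network observed with node covariates usually has structure that the covariates share and structure that they miss. We ask when the second, individual part can be recovered if the average degree, the number of covariates and their noise level stay fixed. We study a low-rank latent position model with a bounded, strictly positive kernel, in which the individual positions have mean zero given the latent variables behind the covariates. The answer is expressed through one number $\rho$. If $\rho>1$, a polynomial-time algorithm that knows only the joint rank finds a direction that is correlated with the individual components and asymptotically orthogonal to the joint ones. If $\rho\le1$, no estimator can do so, provided that the individual structure is one symmetric two-group split and that the covariates predict a node's other network parameters with sufficiently small error. Without these two provisos, for Gaussian covariates with bounded means and almost every noise level, local algorithms given a vanishing fraction of revealed nodes fail when $\rho<1$. For one individual component, $\rho$ is the Kesten–Stigum ratio times the exponential of a Rényi divergence rate, and it strictly exceeds that ratio whenever there are at least two joint components. As a consequence, covariates that are independent of a community structure can make it recoverable when the network alone cannot.

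## 1 Introduction

When a network comes with measurements on its nodes, part of its connectivity can usually be attributed to those measurements and part cannot. James, Yuan, Gaynanova and Arroyo (2024) made this distinction precise. They define the joint structure as the intersection of the column spaces of the expected adjacency and covariate matrices, and the individual structure of the network as the remainder. In their analysis of food trade, the joint components follow GDP, while the individual components separate regional from global traders. Their consistency result for Bernoulli networks requires the expected degree to outgrow $\log n$ and the covariate noise to become negligible. In that regime each dataset can be denoised on its own.

This leaves open when individual structure can be found at all. Since the covariates do not describe it, a natural guess is that they are irrelevant and that the usual Kesten–Stigum condition decides: an individual eigenvalue $\lambda$ is recoverable when $\lambda^2>d$, where $d$ is the leading eigenvalue of the expected adjacency matrix.

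We show that this guess is wrong, and identify the condition that replaces it. An edge that the joint structure makes unlikely says more about the individual structure than an edge that the joint structure already explains. Covariates help to tell these edges apart. Because the joint positions are only partly known, the evidence carried by successive edges of a path is coupled, and a hidden Markov model enters the threshold.

For the bounded-degree model of Section 2.1, our contributions are as follows.

- We define a signal-to-noise ratio $\rho$ for the individual structure. With one individual component, $\rho=(\lambda^2/d)e^{\mathcal E}$ for a Rényi divergence rate $\mathcal E$, which is positive whenever the joint rank is at least two (Proposition 3.1).
- For all fixed ranks and noise levels, we give a polynomial-time algorithm that detects and weakly recovers individual structure when $\rho>1$ (Theorem 3.2).
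- We prove that $\rho=1$ is the exact information-theoretic threshold for weak recovery of one symmetric binary individual component, provided that the covariates are accurate enough or the rest of the kernel varies little enough (Theorem 3.3).
- For all fixed ranks, Gaussian covariates with bounded means and almost every noise level, we prove that $\rho=1$ is the threshold for local algorithms with few revealed nodes (Theorem 3.4).

As an illustration, give each node two independent signs $\xi_i$ and $\sigma_i$, link nodes with probability $(d+\gamma\xi_i\xi_j+\lambda\sigma_i\sigma_j)/n$, and let the covariates be noisy measurements of $\xi_i$. For $d>1$, small $\gamma>0$ and any finite noise level, there is an interval of $\lambda$ in which neither dataset alone allows any recovery of $\sigma$, while the two together allow it in polynomial time (Corollary 4.1).

### 1.1 Related Work

The decomposition of several matrices into joint and individual parts goes back to Lock et al. (2013) and Feng et al. (2018). Yang and Ma (2025), Li and Lyu (2025) and Song, Yang and Ma (2026) obtain sharp rates for the shared subspace under Gaussian noise, when each view is above its own spectral threshold. The effect studied here comes from the dependence of the variance of an edge on its mean, which those models do not have.

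For sparse block models, the role of the Kesten–Stigum condition was predicted by Decelle et al. (2011), and proved for two symmetric groups by Mossel, Neeman and Sly (2015, 2018) and Massoulié (2014). Bordenave, Lelarge and Massoulié (2018), Abbe and Sandon (2018) and Abbe, Li and Sly (2023) treat more general models above this condition. Sharp thresholds with covariates are known for contextual block models (Deshpande et al., 2018; Lu and Sen, 2023; Gong, Huang and Li, 2026). There the covariates measure the labels being recovered, so these are thresholds for joint structure.

The closest earlier results concern the labelled block model (Heimlicher, Lelarge and Massoulié, 2012). Its two-group threshold was established by Lelarge, Massoulié and Xu (2015) and Stephan and Massoulié (2022), and is attained by weighting each edge according to an observed label. This corresponds to joint positions that are known exactly. In our setting they are latent, and the appropriate weight of a path is not a product of edge weights.

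We use several existing ideas. Locating a threshold by the linear stability of belief propagation is the cavity heuristic (Decelle et al., 2011; Ricci-Tersenghi, Semerjian and Zdeborová, 2019). Our information-theoretic bound perturbs the subadditivity of Evans et al. (2000), in the spirit of Borgs et al. (2006). The bound for local algorithms is related to robust reconstruction (Janson and Mossel, 2004; Kanade, Mossel and Schramm, 2016). Edge splitting appears in Abbe and Sandon (2018), and statistics of walks of constant length in Banks, Mohanty and Raghavendra (2021) and Hopkins et al. (2026).

### 1.2 Notation

We write $\mathcal C(F)$ for a column space and $\mathcal P_U$ for the orthogonal projector onto $U$. The matrices $\operatorname{SV}(F,k)$ and $\operatorname{EIG}(F,k)$ contain the $k$ leading left singular vectors and eigenvectors, ordered by magnitude. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a measure $\mu$ we put $\mu(g)=\int g\,d\mu$. Positive constants $c,C$ may change between lines and depend only on the model. "With high probability" means with probability tending to one as $n\to\infty$.

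## 2 Methodology

### 2.1 Joint and individual structure at bounded degree

The nodes carry independent copies $(\xi_i,u_i,X_i)$ of a triple $(\xi,u,X)$ whose law does not depend on $n$. The latent variable $\xi$ has law $\pi$ on a Polish space and determines the *joint position* $m=m(\xi)\in\mathbb R^{r_M}$. The vector $u\in\mathbb R^{r_1}$ is the *individual position*, and $X\in\mathbb R^p$ is the vector of covariates. With $y=(m,u)$, define
$$K(\xi,\xi')=m(\xi)^\top\Gamma m(\xi'),\qquad \kappa(y,y')=m^\top\Gamma m'+u^\top\Lambda u'.$$
Given the triples, the entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent Bernoulli variables with means $\kappa(y_i,y_j)/n$, and $A_{ii}=0$. We observe $A$ and the $n\times p$ covariate matrix, also denoted by $X$.

**Assumption 1.**

(a) $\mathbb E[mm^\top]=I$ and $\mathbb E[uu^\top]=I$, and $\Gamma,\Lambda$ are symmetric and invertible.

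(b) $\mathbb E[u\mid\xi]=0$, and $u$ is independent of $X$ given $\xi$.

(c) For some $B\ge2$, all possible positions satisfy $\|m\|,\|u\|\le B$ and $1/B\le\kappa\le B$.

**Assumption 2.** $\mathbb E\|X\|^2<\infty$, and $m(\xi)=Lw(\xi)$ for some matrix $L$, where $w(\xi)=\mathbb E[X\mid\xi]$.

Assumption 1 implies $1/B\le K\le B$ and $\|\Gamma\|,\|\Lambda\|\le B$. Let $M$, $R$ and $W$ have rows $m(\xi_i)/\sqrt n$, $u_i/\sqrt n$ and $w(\xi_i)$. Off the diagonal, the expected adjacency matrix is
$$P=M\Gamma M^\top+R\Lambda R^\top .$$
Assumption 2 gives $\mathcal C(M)\subseteq\mathcal C(W)$, and Assumption 1(b) makes $R$ asymptotically orthogonal to $\mathcal C(W)$. Thus $M$ and $R$ are, asymptotically, the joint and network individual components of James et al. (2024), in the case where the individual subspaces are orthogonal and $P$ has no cross term between $M$ and $R$. The covariates may have individual components of their own. Some condition like 1(b) is needed for a threshold to exist: if $\mathbb E[u\mid X]\ne0$, the covariates alone give an estimate correlated with $R$.

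**Definition 2.1.** A unit vector $\hat r=\hat r(A,X)$ *weakly recovers the individual structure* if $\|R^\top\hat r\|\ge c$ with high probability for some $c>0$, and $\|M^\top\hat r\|\to0$ in probability.

### 2.2 A signal-to-noise ratio for the individual structure

The neighborhood of a node converges to a random tree $\mathsf T$. Its root $o$ has a mark distributed as $(\xi,u,X)$. The marks of the children of a vertex with position $y$ form a Poisson process whose intensity is $\kappa(y,y')$ times the law of $(\xi',u',X')$. Let $D$ denote the observable part of $\mathsf T$, namely its shape and its covariates. Let $\nu$ be the conditional law of $\xi_o$ given $D$, which is the limit of belief propagation for the variables $\xi$.

Put $\Sigma(\xi)=\mathbb E[uu^\top\mid\xi]$. For independent copies $\nu_0,\nu_1,\dots$ of $\nu$, define
$$N_\ell=\nu_0(\Sigma)\,\Lambda\,\nu_1(\Sigma)\cdots\Lambda\,\nu_\ell(\Sigma),\qquad Z_\ell=\int\prod_{i=1}^{\ell}K(\xi_{i-1},\xi_i)\prod_{i=0}^{\ell}\nu_i(d\xi_i).$$

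**Definition 2.2.** The *individual signal-to-noise ratio* is
$$\rho=\lim_{\ell\to\infty}s_\ell^{1/\ell},\qquad s_\ell=\mathbb E\big[\|N_\ell\|_F^2/Z_\ell\big].$$

The limit exists by Lemma A.2. By Lemma A.1, $s_\ell$ is the expected total squared posterior covariance between $u_o$ and the individual positions at depth $\ell$.

### 2.3 Estimation

The estimator has three stages. Local statistics first produce a subspace of dimension about $\theta n$, with $\theta$ small, that captures a fixed share of the individual signal. Fresh batches of edges then shrink this subspace. Finally, the covariates are used to remove the joint directions.

A *filter* of radius $k$ is a finite table of rational numbers. It is indexed by rooted trees of depth at most $k$ with one distinguished vertex and with covariates rounded down to $2^{-k}\mathbb Z^p$. It defines an $n\times n$ matrix, whose $(i,j)$ entry is the value assigned to the ball of radius $k$ around $i$ with $j$ distinguished, or zero if no value is assigned. A *candidate* consists of finitely many filters and two rationals $\eta,\theta\in(0,1/2)$. We order candidates by the length of their description, with integers written in unary.

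**Algorithm 1.** Input: $A$, $X$, $r_M$.

1. Move each edge independently to a graph $A_*$ with probability $\eta_*=1/\log n$.
2. For each of the first $\lfloor\log n\rfloor$ candidates, do the following.
   - Assign each remaining edge independently to $A_0$ with probability $1-\eta$, and to $A_t$ with probability $\eta2^{-t}$, $t\ge1$.
   - Set $\theta_t=\theta^{(3/2)^t}$ and $k_t=\lceil\max(n\theta_t,n^{1/4})\rceil$. Let $T$ be the first $t$ with $n\theta_t\le n^{1/4}$.
   - Let $F$ be the horizontal concatenation of the filter matrices of $(A_0,X)$. Set $U_0=\mathcal C(\operatorname{SV}(F,k_0))+\mathcal C(X)$.
   - For $t=1,\dots,T$, let $U_t\subseteq U_{t-1}$ be spanned by the $k_t$ leading eigenvectors of the compression of $A_t$ to $U_{t-1}$.
3. Let $U$ be the sum of $\mathcal C(X)$ and all the spaces $U_T$. Set $\widehat Q=\mathcal P_UA_*\mathcal P_U/\eta_*$.
4. Set $V=\operatorname{SV}(\widehat QX,r_M)$ and $\widehat Q_I=(I-VV^\top)\widehat Q(I-VV^\top)$.

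Output: $\hat r=\operatorname{EIG}(\widehat Q_I,1)$ and $\hat\lambda=\|\widehat Q_I\|$.

Since $T=O(\log\log n)$, the running time is polynomial. The search over candidates removes the need to know the model.

## 3 The Recovery Threshold

We first evaluate $\rho$ when $r_1=1$, and write $\Lambda=\lambda$. Let $d$ be the largest eigenvalue of $\Gamma$. It is the Perron eigenvalue of the kernel $K$ on $L^2(\pi)$. Its eigenfunction $h$, normalized by $\pi(h^2)=1$, is bounded above and below by positive constants.

Consider two laws for a sequence $\xi_0,\xi_1,\dots$. Under $\mathbb P^I$ the terms are independent with law $\Sigma(\xi)\pi(d\xi)$. Under $\mathbb P^J$ they form the stationary Markov chain with transition kernel
$$\frac{K(\xi,\xi')\,h(\xi')}{d\cdot h(\xi)}\,\pi(d\xi').$$
In both cases we see only conditionally independent observations $D_i$, drawn from the law of $D$ given $\xi_o=\xi_i$. Let $\mathbb P^I_\ell$ and $\mathbb P^J_\ell$ be the laws of $(D_0,\dots,D_\ell)$.

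**Proposition 3.1.** *Under Assumption 1 with $r_1=1$,*
$$\rho=\frac{\lambda^2}{d}\,e^{\mathcal E},\qquad \mathcal E=\lim_{\ell\to\infty}\frac1\ell\log\int\Big(\frac{d\mathbb P^I_\ell}{d\mathbb P^J_\ell}\Big)^2d\mathbb P^J_\ell\ \ge0 .$$
*The rate $\mathcal E$ does not depend on $\lambda$. If Assumption 2 also holds and $r_M\ge2$, then $\mathcal E>0$.*

The next two theorems are our main results.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold and $\rho>1$. Then the output $\hat r$ of Algorithm 1 weakly recovers the individual structure, and $\hat\lambda\ge c$ with high probability. If $\Lambda$ is replaced by $0$, then $\hat\lambda=O_P(n^{-1/5})$.*

In particular, rejecting when $\hat\lambda>1/\log n$ is a consistent test for the presence of individual structure with $\rho>1$.

For the converse, we call the individual structure a *symmetric split* if $r_1=1$ and $u=\sigma f(\xi)$, where $f\ge0$ and $\sigma$ is a uniform sign independent of $(\xi,X)$. The function $f$ allows the split to be confined to part of the network. The error with which the covariates predict the other network parameters of a node is measured by
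$$\varepsilon^2=\mathbb E\big\|\psi-\mathbb E[\psi\mid X]\big\|^2,\qquad \psi=\psi(\xi)=\big(\Gamma m(\xi),f(\xi)\big).$$

**Theorem 3.3.** *For each $B$ there is $\varepsilon_0(B)>0$ with the following property. Suppose that Assumption 1 holds, the individual structure is a symmetric split, and $\varepsilon\le\varepsilon_0(B)$. If $\rho\le1$, then $\mathbb E(R^\top\hat r)^2\to0$ for every unit-norm estimator $\hat r(A,X)$. Hence, if Assumption 2 also holds, weak recovery is possible if and only if $\rho>1$.*

The constant $\varepsilon_0$ does not depend on $n$ or on the distance of $\rho$ from one. The condition holds if the covariates are accurate. It also holds at every noise level if $\psi$ is nearly constant.

For general models we have a converse for local algorithms. Reveal $(\xi_i,u_i)$ independently for each node with probability $\beta$. Let $\mathcal B_k$ be the ball of radius $k$ around node 1, with its covariates and revealed values, and set
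$$\Psi(\beta)=\lim_{k\to\infty}\lim_{n\to\infty}\mathbb E\big\|\mathbb E[u_1\mid\mathcal B_k]\big\|^2 .$$
Then $r_1-\Psi(\beta)$ is the infimum of the limiting mean squared errors of algorithms of bounded radius. These include belief propagation run for any fixed number of rounds.

**Theorem 3.4.** *Suppose that Assumption 1 holds.*

*(a) If $\rho>1$, then $\inf_{\beta>0}\Psi(\beta)>0$.*

*(b) Suppose also that Assumption 2 holds and $X\mid\xi\sim\mathcal N(w(\xi),\tau^2I)$ with $w$ bounded. For Lebesgue-almost every $\tau>0$, if $\rho<1$ then $\Psi(\beta)=O(\beta)$ as $\beta\to0$.*

## 4 Examples

### 4.1 Covariates independent of the communities

Let $\xi_i,\sigma_i$ be independent uniform signs, and let
$$P_{ij}=\frac{d+\gamma\xi_i\xi_j+\lambda\sigma_i\sigma_j}{n},\qquad X_i\mid\xi_i\sim\mathcal N\big((1,\xi_i),\tau^2I\big).$$

**Corollary 4.1.** *For each $d>1$ there is $\gamma_0>0$ such that the following holds for all $\gamma\in(0,\gamma_0]$ and $\tau<\infty$. The rate $\mathcal E=\mathcal E(d,\gamma,\tau)$ is positive. For $0<\lambda^2\le d$, weak recovery of $\sigma$ is impossible from $A$ alone and from $X$ alone. In the same range, it is possible from $(A,X)$ if and only if $\lambda^2>de^{-\mathcal E}$, and then in polynomial time.*

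*Proof.* Here $m=(1,\xi)$, $\Gamma=\operatorname{diag}(d,\gamma)$ and $f=1$. For $\gamma\le(d-\sqrt d)/2$, the constant $B$ can be chosen to depend on $d$ only. With or without covariates we have $\varepsilon\le\gamma$, so Theorem 3.3 applies in both cases for small $\gamma$.

Every vertex of $\mathsf T$ has a Poisson$(d)$ number of children, whatever its mark. Without covariates, therefore, $\nu=\pi$, $Z_\ell=d^\ell$ and $\rho=\lambda^2/d\le1$. The matrix $X$ is independent of $\sigma$. The remaining claims follow from Proposition 3.1 and Theorems 3.2 and 3.3. ∎

### 4.2 Data with group structure

The motivating example of James et al. (2024) has four equal groups. The network merges groups 3 and 4, and the Gaussian mixture covariates merge groups 1 and 2. Keep their ratio of edge probabilities, and take $12a/n$ within communities and $a/n$ between them.

The individual structure is the symmetric split of groups 1 and 2, with $f^2=2$ on these groups and $f=0$ elsewhere. We have $r_M=2$, $\lambda=11a/4$ and $d\approx6.09a$, so the Kesten–Stigum ratio equals one at $a\approx0.805$. With noiseless covariates, Definition 2.2 gives $\rho=121a/52$, which equals one at $a\approx0.430$. About half as many edges then suffice. At any finite noise level, $\lambda^2/d<\rho\le121a/52$ by Proposition 3.1 and Lemma A.2. For each $a$ and sufficiently small noise, the condition $\rho>1$ is necessary and sufficient.

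## 5 Discussion

In a sparse network, information about the joint structure changes the point at which the individual structure becomes recoverable. This happens even when the covariates are independent of the individual structure.

Several questions remain open. Our information-theoretic converse requires a symmetric split and small $\varepsilon$. We expect some restriction to be necessary, because the model includes block models for which gaps between statistical and computational thresholds are predicted. Theorem 3.4 concerns only local algorithms and does not cover $\rho=1$. We have not proved that testing is impossible when $\rho<1$. Finally, Algorithm 1 is designed for asymptotic analysis, and a practical version would be valuable.

## A Proofs of main results

### A.1 Calculations on the tree

We use two standard facts.

*Local limit.* For fixed $k$, the marked balls of radius $k$ around two given nodes can be coupled with the first $k$ generations of two independent copies of $\mathsf T$, so that they agree with high probability. This follows from the usual exploration argument (Bollobás, Janson and Riordan, 2007). By Chebyshev's inequality, the average over nodes of a bounded function of the marked ball converges in probability to its mean on $\mathsf T$.

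*Mecke's formula* (Last and Penrose, 2017), applied once per edge. Let $H$ be a finite rooted tree. Form $\mathsf T_H$ by joining the roots of independent copies $(\mathsf T_a)_{a\in H}$ of $\mathsf T$ along the edges of $H$. Summing over injective root-preserving embeddings $\iota$ of $H$ in $\mathsf T$, we have, for bounded or nonnegative $g$,
$$\mathbb E\sum_\iota g(\mathsf T,\iota)=\mathbb E\Big[g(\mathsf T_H,\mathrm{id})\prod_{ab\in H}\kappa(y_a,y_b)\Big].\tag{1}$$

Let $Z_H=\int\prod_{ab\in H}K(\xi_a,\xi_b)\prod_a\nu_a(d\xi_a)$, where $\nu_a$ is computed from $\mathsf T_a$. Deleting an edge from $H$ changes $Z_H$ by a factor in $[1/B,B]$. We call this *cutting*.

Write $|v|$ for the depth of $v$, set $s_{-1}=1$, and define
$$\Theta_{vv'}=\mathbb E[u_vu_{v'}^\top\mid D],\qquad S_\ell=\sum_{|v|=\ell}\Theta_{ov}u_v,\qquad G_\ell=\mathbb E[N_\ell N_\ell^\top/Z_\ell].$$
Note that $\operatorname{tr}G_\ell=s_\ell$.

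**Lemma A.1.** *The law of $D$ given $(\xi_o,u_o)$ depends neither on $u_o$ nor on $\Lambda$. For all vertices $v,v'$, we have $\mathbb E[u_v\mid D]=0$ and $\mathbb E[m_{v'}u_v^\top\mid D]=0$. Moreover,*
$$\mathbb E\sum_{|v|=\ell}\Theta_{ov}\Theta_{ov}^\top=\mathbb E[u_oS_\ell^\top]=G_\ell,\qquad \mathbb E[m_oS_\ell^\top]=0,\qquad \mathbb E\|S_\ell\|^2\le C\sum_{j=0}^{\ell}s_{j-1}s_{\ell-j-1}^2 .$$

*Proof.* Suppose that the first claim holds for the data up to depth $k$. The children of the root, with their data up to depth $k$, form a Poisson process. In its intensity we can integrate out the individual position of the child, which replaces $\kappa$ by $K$. This proves the claim up to depth $k+1$, and hence for $D$.

In (1), condition on the variables $\xi_a$ and the observable parts $D_a$ of the trees $\mathsf T_a$. The $u_a$ are then independent and centered, with covariances $\Sigma(\xi_a)$. Expand $\prod_{ab}(K(\xi_a,\xi_b)+u_a^\top\Lambda u_b)$ according to the set $E$ of edges at which the second summand is chosen. A nonempty $E$ has at least two leaves, and a term has mean zero if some $u_a$ appears in it exactly once. This has three consequences.

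- The product has conditional mean $\prod K(\xi_a,\xi_b)$, so the weight of the data $(D_a)$ in (1) is $Z_H$.
- After multiplication by one factor $u_v$, the conditional mean is zero.
- After multiplication by $u_vu_{v'}^\top$, the only surviving term is the one in which $E$ is the path from $v$ to $v'$.

The second point gives the vanishing expectations. Taking $H$ to be a path gives $\Theta_{ov}=N_\ell/Z_\ell$, evaluated on the trees attached to the path from $o$ to $v$. The identities involving $G_\ell$ follow.

Next,
$$\mathbb E\|S_\ell\|^2\le\mathbb E\sum_{|v|=|v'|=\ell}\|\Theta_{ov}\|_F\|\Theta_{ov'}\|_F\|\Theta_{vv'}\|_F .$$
If the last common ancestor of $v$ and $v'$ has depth $j$, take $H$ to be the subtree spanned by $o,v,v'$. Removing that ancestor leaves three paths, with $j$, $\ell-j$ and $\ell-j$ vertices. Give each path the value $\|N\|_F/Z$ computed along it, or $1$ if it is empty. By the third point and cutting, each of the three norms above is at most $C$ times the product of the values of the two paths it involves. Also, $Z_H$ is at most $B^3$ times the product of the three quantities $Z$. The paths are independent under (1), so such pairs contribute at most $Cs_{j-1}s_{\ell-j-1}^2$. ∎

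**Lemma A.2.**

*(a) The limit $\rho$ exists. It does not increase if $X$ is replaced by a randomized function of $X$. If $r_1=1$, then $c\rho^\ell\le s_\ell\le C\rho^\ell$.*

*(b) Let $\rho^{(\eta)}$ be the ratio for the kernel $(1-\eta)\kappa$. Then $\liminf_{\eta\to0}\rho^{(\eta)}\ge\rho$.*

*(c) If $\rho>1$, there are constants $C_0,c>0$ and arbitrarily large $\ell$ such that*
$$s_{\ell-1}\le s_\ell,\qquad \mathbb E\|S_{\ell-1}\|^2+\mathbb E\|S_\ell\|^2\le C_0s_\ell^2,\qquad \|G_\ell\Lambda G_{\ell-1}\|\ge cs_\ell^2 .$$

*Proof.* (a) Cutting gives $s_{j+k+1}\le B^3s_js_k$, and $s_\ell>0$ because $\mathbb EN_\ell=\Lambda^\ell$. Fekete's lemma gives the limit.

The linear map $\mathcal A_\ell(V)=\mathbb E[N_\ell\Lambda V\Lambda N_\ell^\top/Z_\ell]$ on symmetric matrices preserves positive semidefiniteness. Its spectral radius is therefore $\operatorname{spr}\mathcal A_\ell=\lim_j(\operatorname{tr}\mathcal A_\ell^j(I))^{1/j}$. Cutting a path into $j$ blocks of $\ell+1$ vertices gives
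$$B^{-j}\mathcal A_\ell^j(I)\preceq\mathcal A_{j(\ell+1)-1}(I)\preceq B^j\mathcal A_\ell^j(I).$$
Since $\operatorname{tr}\mathcal A_i(I)$ is within constant factors of $s_i$, we obtain
$$B^{-1}\operatorname{spr}\mathcal A_\ell\le\rho^{\ell+1}\le B\operatorname{spr}\mathcal A_\ell .\tag{2}$$
If $r_1=1$, then $\operatorname{spr}\mathcal A_\ell=\lambda^2s_\ell$, which gives the two-sided bound.

Conditioning on less data replaces each $\nu_i$ by a conditional expectation of it. By multilinearity and independence, the same happens to $(N_\ell,Z_\ell)$. Since $\|x\|^2/z$ is convex in $(x,z)$, this decreases $\mathcal A_\ell(V)$ in the semidefinite order for every $V\succeq0$. It therefore decreases $\operatorname{spr}\mathcal A_\ell$, and monotonicity follows.

(b) Define $\mathcal A_{\ell,k}$ like $\mathcal A_\ell$, using the posteriors given the first $k$ generations. It is continuous in $\eta$, because the law of these generations is continuous in total variation. By (2) and the preceding paragraph,
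$$\liminf_{\eta\to0}(\rho^{(\eta)})^{\ell+1}\ge(2B)^{-1}\operatorname{spr}\mathcal A_{\ell,k}.$$
Martingale convergence gives $\mathcal A_{\ell,k}\to\mathcal A_\ell$ as $k\to\infty$. The left side is thus at least $\rho^{\ell+1}/(2B^2)$. Let $\ell\to\infty$.

(c) Since $s_\ell\rho^{-3\ell/4}\to\infty$, there are arbitrarily large $\ell$ with $s_i\le s_\ell\rho^{-3(\ell-i)/4}$ for all $-1\le i\le\ell$. Also $s_{j-1}\le C\rho^{5j/4}$. By Lemma A.1, both second moments are at most $Cs_\ell^2\sum_j\rho^{-j/4}$.

Cutting the first edge and applying Jensen's inequality with $\mathbb E\nu(\Sigma)=I$ gives $G_\ell\succeq B^{-1}\Lambda G_{\ell-1}\Lambda$. Hence
$$\operatorname{tr}(G_\ell\Lambda G_{\ell-1}\Lambda)\ge B^{-1}\|\Lambda G_{\ell-1}\Lambda\|_F^2\ge cs_{\ell-1}^2 .$$
Finally, $s_\ell\le B^3s_0s_{\ell-1}$. ∎

### A.2 Proof of Proposition 3.1

With respect to independent copies of $D$, the densities of $\mathbb P^I_\ell$ and $\mathbb P^J_\ell$ are
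$$\prod_{i=0}^\ell\nu_i(\Sigma)=\lambda^{-\ell}N_\ell\qquad\text{and}\qquad d^{-\ell}\int h(\xi_0)h(\xi_\ell)\prod_{i=1}^\ell K(\xi_{i-1},\xi_i)\prod_{i=0}^\ell\nu_i(d\xi_i).$$
The second is within constant factors of $d^{-\ell}Z_\ell$. By Lemma A.2(a), the integral in the proposition is within constant factors of $(d\rho/\lambda^2)^\ell$. This proves the formula. The integral is at least one, and it does not involve $\lambda$ by Lemma A.1.

Suppose that $\mathcal E=0$. The integrals are then bounded, so the likelihood ratios form an $L^2$-bounded martingale. Thus the law of $(D_i)_{i\ge0}$ under $\mathbb P^I$ is absolutely continuous with respect to its law under $\mathbb P^J$. Both laws are stationary, and the second is ergodic because the transition density is bounded below. They are therefore equal.

In particular, the root covariates $X^{(0)}$ and $X^{(1)}$ of $D_0$ and $D_1$ are independent under $\mathbb P^J$. The matrix $\mathbb E^J[LX^{(0)}(LX^{(1)})^\top]$ then has rank at most one. By Assumption 2 it equals
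$$\mathbb E^J[m(\xi_0)m(\xi_1)^\top]=d^{-1}\pi(hmm^\top)\,\Gamma\,\pi(hmm^\top),$$
which has rank $r_M$. Hence $r_M=1$. ∎

### A.3 Proof of Theorem 3.2

Write $\widetilde X=X/\sqrt n$. Then $R^\top\widetilde X=O_P(n^{-1/2})$. Also $\widetilde X^\top M\to\mathbb E[Xm^\top]$, which has full column rank because $L\,\mathbb E[Xm^\top]=I$. So, with high probability,
$$\|\widetilde X\|\le C,\qquad \sigma_{\min}(\widetilde X^\top M)\ge c.\tag{3}$$
Note also that $\|P\|_F\le B$.

**Step 1: one batch of edges.** Consider a batch $A_\bullet$ that receives each edge of $A$ with probability $a$. Condition on all marks and on earlier batches with total probability $a'$. For $A_t$ these are $A_0,\dots,A_{t-1}$. For $A_*$ they are the remaining edges, together with the randomness used to split them.

The entries of $A_\bullet$ above the diagonal are conditionally independent. Their mean is zero for pairs already seen as edges, and is $aP_{ij}/(1-a'P_{ij})$ otherwise. As $A$ has $O(n)$ edges in expectation, the conditional mean of $A_\bullet/a$ differs from $P$ by a matrix with expected squared Frobenius norm $O(1/n)$. For unit vectors $x,x'$, the conditional variance of $x^\top A_\bullet x'/a$ is at most $C/(na)$. Hence, for projectors $\mathcal P,\mathcal P'$ that are determined by the conditioning and have ranks at most $k,k'$,
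$$\mathbb E\|\mathcal P(A_\bullet/a-P)\mathcal P'\|_F^2\le\frac{Ckk'}{na}.\tag{4}$$

**Step 2: shrinking loses little signal.** Fix a candidate. Put $\mathcal P_t=\mathcal P_{U_t}$, $Q_t=\mathcal P_tP\mathcal P_t$, $a_t=(1-\eta_*)\eta2^{-t}$ and $H_t=\mathcal P_{t-1}A_t\mathcal P_{t-1}/a_t$. Let $\mathcal P'$ project onto $\mathcal C(Q_{t-1})$, which has dimension at most $r_M+r_1$.

The definition of $U_t$ gives $\|(I-\mathcal P_t)H_t\|\le\|H_t\|_F/\sqrt{k_t}$. Since $Q_{t-1}=H_t\mathcal P'-(H_t-Q_{t-1})\mathcal P'$,
$$\|Q_t-Q_{t-1}\|\le2\|(I-\mathcal P_t)Q_{t-1}\|\le\frac{2B+2\|H_t-Q_{t-1}\|_F}{\sqrt{k_t}}+2\|(H_t-Q_{t-1})\mathcal P'\|_F .$$
For large $n$ and $t\le T$, we have $\dim U_{t-1}\le2n\theta_{t-1}$ and $k_t\ge\max(n\theta_{t-1}^{3/2},n^{1/4})$. By (4), the right side has expectation at most $C(n^{-1/8}+\theta_{t-1}^{1/4}a_t^{-1/2})$. Summing over $t\le T$ gives
$$\mathbb E\|Q_T-Q_0\|\le C\theta^{1/4}\eta^{-1/2}+o(1).\tag{5}$$

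**Step 3: a good candidate.** By Lemma A.2(b), fix a rational $\eta$ with $\rho^{(\eta)}>1$. In this step the tree quantities refer to the kernel $(1-\eta)\kappa$, which gives the local limit of $A_0$. Constants may depend on $\eta$, but not on $\theta$.

Given a small rational $\theta$, choose $\ell$ as in Lemma A.2(c) with $s_\ell\ge\theta^{-3}$. For $j\in\{\ell-1,\ell\}$ and $a,b\le r_1$, the function $\mathbf 1\{|v|=j\}(\Theta_{ov})_{ab}/s_\ell$ is a bounded almost sure limit of filters. To see this, condition on the first $k$ generations with rounded covariates, keep finitely many of the countably many atoms, round the values, and apply martingale convergence as $k\to\infty$. Generation sizes have finite moments, so the expectations in Lemma A.1 converge along this approximation.

Take filters $F^{jab}$ sufficiently far along the approximation. Let $Y_j\in\mathbb R^{n\times r_1}$ have $a$-th column $\sum_bF^{jab}R_{\cdot b}$. By the local limit and Lemmas A.1 and A.2(c), with high probability
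$$\|F\|_F^2\le3n\theta^3,\qquad\|Y_j\|_F\le C,\qquad\|M^\top Y_j\|\le\theta,\qquad\|R^\top Y_j-G_j/s_\ell\|\le\theta .$$
For small $\theta$ it follows that $\|Y_\ell^\top PY_{\ell-1}\|\ge c$ and $\|\widetilde X^\top PY_j\|\le C\theta$. Moreover, $\|(I-\mathcal P_0)F\|\le\|F\|_F/\sqrt{k_0}\le2\theta$, so the columns of $Y_j$ lie within $C\theta$ of $U_0$. After projecting and rescaling two of these columns, we obtain $z_1,z_2\in U_0$ of norm at most one with
$$|z_1^\top Pz_2|\ge c_0,\qquad\|\widetilde X^\top Pz_i\|\le C\theta ,$$
where $c_0>0$ does not depend on $\theta$.

By (5), the event $\|Q_T-Q_0\|\le\theta^{1/8}$ has probability at least $1-C\theta^{1/8}-o(1)$. On this event, the vectors $z_i'=\mathcal P_Tz_i$ satisfy $|z_1'^\top Pz_2'|\ge c_0-\theta^{1/8}$. Since $\mathcal C(X)\subseteq U_0$,
$$\widetilde X^\top P(z_i-z_i')=\widetilde X^\top(Q_0-Q_T)(z_i-z_i').$$
Hence $\|\widetilde X^\top Pz_i'\|\le C\theta^{1/8}$. By (3) and the invertibility of $\Gamma$, this gives $\|M^\top z_i'\|\le C\theta^{1/8}$.

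For large $n$ this candidate is in the list, so $z_i'\in U$. By (3), subtracting a vector of norm at most $C\theta^{1/8}$ in $\mathcal C(X)$ moves $z_i'$ into $U_I=U\cap\mathcal C(M)^\perp$. Define
$$Q_I=\mathcal P_{U_I}P\,\mathcal P_{U_I}=\mathcal P_{U_I}R\Lambda R^\top\mathcal P_{U_I}.$$
We have shown that $\liminf_n\mathbb P(\|Q_I\|\ge c_0/2)\ge1-C\theta^{1/8}$ for every small rational $\theta$. The matrix $Q_I$ does not depend on $\theta$. Hence $\|Q_I\|\ge c_0/2$ with high probability.

**Step 4: removing the joint part.** This step also applies when $\Lambda=0$. Since $\dim U=O(n^{1/4}\log n)$, (4) gives $\|\widehat Q-\mathcal P_UP\mathcal P_U\|=O_P(n^{-1/5})$. Therefore
$$\widehat Q\widetilde X=\mathcal P_UM\,\Gamma\,M^\top\widetilde X+O_P(n^{-1/5}).$$
By (3) and the identity $\widetilde X^\top\mathcal P_UM=\widetilde X^\top M$, the main term has rank $r_M$, column space $\mathcal C(\mathcal P_UM)$, and nonzero singular values at least $c$. By Wedin's theorem, $VV^\top$ is within $O_P(n^{-1/5})$ of the projector onto this column space. Its orthogonal complement in $U$ is $U_I$, so
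$$\|\widehat Q_I-Q_I\|=O_P(n^{-1/5}).$$

If $\Lambda=0$, then $Q_I=0$, which proves the last claim of the theorem. If $\rho>1$, then $\hat\lambda\ge c_0/3$ with high probability, and $\hat r=\pm\widehat Q_I\hat r/\hat\lambda$ lies within $o_P(1)$ of $U_I$. Thus $M^\top\hat r\to0$ in probability, and $c_0/3\le\|\Lambda\|\,\|R^\top\hat r\|^2+o_P(1)$. ∎

### A.4 Proof of Theorem 3.3

In this subsection $c$ and $C$ depend only on $B$. Let $D^\ell$ consist of $D$ and the marks of all vertices at depth at least $\ell$. Define
$$t^\ell=\lambda\,\mathbb E[u_o\mid D^\ell],\qquad g^\ell=\mathbb E[\Gamma m_o\mid D^\ell],\qquad\bar g=\mathbb E[\Gamma m_o\mid D],$$
and set $q_\ell=\mathbb E(t^\ell)^2$ and $b_\ell=\mathbb E\|g^\ell-\bar g\|^2$. The sequence $q_\ell$ decreases to a limit $q$. The main task is to show that $q=0$.

**Step 1: the recursion.** Let $\mathbb E_0$ refer to a reference experiment in which the root covariate $X$, a Poisson$(1)$ number $k$ of children, and $k$ copies of $\mathsf T$ rooted at these children are all independent. Write $t_v,g_v,\bar g_v$ for the values of $t^\ell,g^\ell,\bar g$ computed in copy $v$. Let $\pi_X$ be the law of $\xi$ given $X$, let $\bar K(\xi)=\pi(K(\xi,\cdot))$, and put
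$$\omega_\sigma(\xi)=e^{1-\bar K(\xi)}\prod_{v=1}^k\big(m(\xi)^\top g_v+\sigma f(\xi)t_v\big),\qquad\bar\omega(\xi)=e^{1-\bar K(\xi)}\prod_{v=1}^km(\xi)^\top\bar g_v,$$
for $\sigma\in\{-1,0,1\}$. Each factor indexed by $v$ is an average of values of $\kappa$, so it lies in $[1/B,B]$.

By the formula for the density of one Poisson process with respect to another, the law of $(\xi_o,\sigma_o,D^{\ell+1})$ is $\frac12\omega_\sigma(\xi)\pi_X(d\xi)$ times the reference law. Likewise, the law of $(\xi_o,D)$ is $\bar\omega(\xi)\pi_X(d\xi)$ times the reference law.

The two resulting posteriors of $\xi_o$ have densities with respect to $\pi_X$ that differ by at most $C^{k+1}\sum_v(\|g_v-\bar g_v\|+|t_v|)$. The vector $g^{\ell+1}-\bar g$ is the integral of $\Gamma m-\pi_X(\Gamma m)$ against this difference. The density of $D^{\ell+1}$ is at most $C^{k+1}$. By independence under $\mathbb E_0$, we obtain
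$$b_{\ell+1}\le C\varepsilon^2(b_\ell+q_\ell).\tag{6}$$

For a nonzero finite measure $\zeta$, let $K\zeta=\int K(\cdot,\xi')\zeta(d\xi')$. For functions $\alpha$ of this form, define
$$\Phi_\ell(\alpha)=\mathbb E\frac{(t^\ell)^2}{\mathbb E[\alpha(\xi_o)\mid D^\ell]}.$$
This is homogeneous of degree $-1$ in $\alpha$. Call $\alpha$ *normalized* if $\zeta$ is a probability measure. In that case $q_\ell/B\le\Phi_\ell(\alpha)\le Bq_\ell$.

Fix a normalized $\alpha$. Negating all individual positions in copy $v$ preserves its law, fixes $g_v$ and negates $t_v$. Therefore
$$\Phi_{\ell+1}(\alpha)=\lambda^2\,\mathbb E_0J_{\pi_X}(t),\qquad J_\mu(t)=\operatorname{avg}\frac{\mu\big(f(\omega_+-\omega_-)\big)^2}{2\mu\big(\alpha(\omega_++\omega_-)\big)},$$
where $\operatorname{avg}$ averages over the $2^k$ sign changes of $t=(t_1,\dots,t_k)$. With $\mathbf e_v$ denoting the coordinate vectors, write
$$J_\mu(t)=\sum_vJ_\mu(t_v\mathbf e_v)+\mathcal R_\mu .$$

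**Step 2: the remainder is negative on average.** First take a point mass $\mu=\delta_\xi$. Let $x_v=f(\xi)t_v/m(\xi)^\top g_v\in(-1,1)$. Let $E$ and $O$ be half the sum and half the difference of $\prod(1+x_v)$ and $\prod(1-x_v)$. Then $J_{\delta_\xi}=(f^2\omega_0/\alpha)(\xi)\operatorname{avg}(O^2/E)$.

We have $E^2-O^2=\prod(1-x_v^2)$ and $\operatorname{avg}E=1$. By Jensen's inequality,
$$\operatorname{avg}(O^2/E)\le1-\prod_v(1-x_v^2)\le\sum_vx_v^2 .$$
For $k=2$ the middle term equals $x_1^2+x_2^2-x_1^2x_2^2$. If only $x_v$ is nonzero, then $O^2/E=x_v^2$. Hence
$$\mathcal R_{\delta_\xi}\le-cf(\xi)^6t_1^2t_2^2\,\mathbf 1\{k=2\}.\tag{7}$$

We now compare $\pi_X$ with $\delta_\xi$. The functions $f$, $\alpha$, $\bar K$ and $m^\top g_v$ are $B$-Lipschitz functions of $\psi$. Put $\Delta=\int\|\psi(\xi')-\psi(\xi)\|\,\pi_X(d\xi')$. On the box $\prod_v[-|t_v|,|t_v|]$, the numerators and denominators in $J_\mu$, and their $t$-derivatives up to order four, are bounded by $C^{k+1}$. They change by at most $C^{k+1}\Delta$ when $\pi_X$ is replaced by $\delta_\xi$. The denominators are at least $C^{-k-1}$. So the fourth derivatives of $\widetilde J=J_{\pi_X}-J_{\delta_\xi}$ are bounded by $C^{k+1}\Delta$ on this box.

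Since $\widetilde J(0)=0$, telescoping twice writes $\widetilde J(t)-\sum_v\widetilde J(t_v\mathbf e_v)$ as the sum, over $v<v'$, of
$$\widetilde J(z+t_v\mathbf e_v+t_{v'}\mathbf e_{v'})-\widetilde J(z+t_v\mathbf e_v)-\widetilde J(z+t_{v'}\mathbf e_{v'})+\widetilde J(z),\qquad z=\sum_{i<v}t_i\mathbf e_i .$$
The function $\widetilde J$ is even in each coordinate. By Taylor's formula in the two coordinates, this expression is at most $t_v^2t_{v'}^2\sup|\partial_v^2\partial_{v'}^2\widetilde J|$ in absolute value. Thus
$$|\mathcal R_{\pi_X}-\mathcal R_{\delta_\xi}|\le C^{k+1}\Delta\sum_{v<v'}t_v^2t_{v'}^2 .$$
Combine this with (7), average over $\xi\sim\pi_X$, and apply $\mathbb E_0$. Since $\pi(f^6)\ge1$ and the mean of $\Delta$ is at most $\sqrt2\,\varepsilon$, we get
$$\mathbb E_0\mathcal R_{\pi_X}\le-(c-C\varepsilon)q_\ell^2 .\tag{8}$$

**Step 3: the linear part.** Let $(t_*,g_*)$ come from one more independent copy of $\mathsf T$. Mecke's formula gives
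$$\mathbb E_0\sum_vJ_{\pi_X}(t_v\mathbf e_v)=\mathbb E_0[t_*^2x^2/z],\qquad x=\pi_X(f^2\omega_0),\quad z=\pi_X(\alpha\,\omega_0\,m^\top g_*).$$
Define $\bar x,\bar z$ in the same way, with $\bar\omega$ in place of $\omega_0$. They are the conditional expectations of $x,z$ given $X$, $k$, the observable parts of the $k$ copies, and the extra copy. Under this conditioning,
$$\mathbb E_0\frac{x^2}z-\frac{\bar x^2}{\bar z}=\mathbb E_0\Big[z\Big(\frac xz-\frac{\bar x}{\bar z}\Big)^2\Big]\le C^{k+1}\,\mathbb E_0\sum_v\|g_v-\bar g_v\|^2 .$$
Replacing $(x,z)$ by $(\bar x,\bar z)$ therefore costs at most $Cq_\ell b_\ell$.

Next, $\bar\omega\,\pi_X=\pi_X(\bar\omega)\,\nu$, and $\pi_X(\bar\omega)$ is the density of $D$. By homogeneity, $\lambda^2\mathbb E_0[t_*^2\bar x^2/\bar z]=\mathcal L\Phi_\ell(\alpha)$, where
$$\mathcal L\Phi(\alpha)=\lambda^2\,\mathbb E\big[\nu(f^2)^2\,\Phi\big(K(\alpha\nu)\big)\big].$$
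Together with (8), this shows that for every normalized $\alpha$,
$$\Phi_{\ell+1}(\alpha)\le\mathcal L\Phi_\ell(\alpha)-\lambda^2q_\ell\big[(c-C\varepsilon)q_\ell-Cb_\ell\big].\tag{9}$$

**Step 4: $q=0$.** Suppose that $q>0$. For small $\varepsilon$, (6) gives $\limsup_\ell b_\ell\le C\varepsilon^2q$. If $\varepsilon_0(B)$ is small enough, the term subtracted in (9) is then bounded below by a positive number for all $\ell\ge\ell_0$. Also $\mathcal L\Phi_\ell(\alpha)\le C$ for normalized $\alpha$. So there is $\vartheta<1$ such that
$$\Phi_{\ell+1}\le\vartheta\,\mathcal L\Phi_\ell\qquad(\ell\ge\ell_0).$$
By homogeneity this holds for all $\alpha$. Since $\mathcal L$ is linear and preserves order, $\Phi_{\ell_0+j}\le\vartheta^j\mathcal L^j\Phi_{\ell_0}$.

Let $\alpha_0$ be normalized and set $\alpha_{i+1}=K(\alpha_i\nu_i)$. Then $\alpha_j\ge B^{-2}Z_{j-1}$, so
$$\mathcal L^j\Phi_{\ell_0}(\alpha_0)=\lambda^{2j}\,\mathbb E\Big[\Phi_{\ell_0}(\alpha_j)\prod_{i<j}\nu_i(f^2)^2\Big]\le Cs_{j-1}.$$
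Hence $q/B\le C\vartheta^js_{j-1}$. The right side tends to zero because $\rho\le1$, which is a contradiction.

**Step 5: from the tree to the graph.** For a unit vector $\hat r(A,X)$,
$$\big(\mathbb E(R^\top\hat r)^2\big)^2\le\mathbb E\big\|\mathbb E[RR^\top\mid A,X]\big\|_F^2\le\mathbb E\big(\mathbb E[u_1u_2\mid A,X]\big)^2+B^4/n .$$
Fix $\ell$, and let $S$ be the set of nodes at distance less than $\ell$ from node 1. Let $\mathcal G$ be generated by $A$, $X$ and the marks outside $S$. With high probability $2\notin S$, so the right side is at most $B^2\,\mathbb E(\mathbb E[u_1\mid\mathcal G])^2+o(1)$.

Given $\mathcal G$, the latent variables in $S$ have a density with respect to the product of their laws given the $X_i$. It is proportional to the product of $\kappa$ over edges meeting $S$ and of $1-\kappa/n$ over non-edges meeting $S$. We have $|S|=O_P(1)$ and $n^{-1}\sum_jy_j\to\mathbb Ey$, and the number of edges meeting $S$ is $O_P(1)$. So the product over non-edges equals $(1+o_P(1))\prod_{i\in S}e^{-\bar K(\xi_i)}$, uniformly in the latent variables in $S$.

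When the ball is a tree, the resulting expression is the posterior on $\mathsf T$ given $D^\ell$. By the local limit, $\mathbb E(\mathbb E[u_1\mid\mathcal G])^2\to q_\ell/\lambda^2$. Letting $\ell\to\infty$ proves the first claim. The second follows from Theorem 3.2. ∎

### A.5 Proof of Theorem 3.4

By the local limit and martingale convergence, $\Psi(\beta)$ is the second moment of the conditional mean of $u_o$ given $D$ and all revealed values in $\mathsf T$.

**(a)** Let $\widehat S=\beta^{-1}\sum\Theta_{ov}u_v$, where the sum is over the revealed vertices at depth $\ell$. For $\ell$ as in Lemma A.2(c), we have $\mathbb E[u_o^\top\widehat S]=s_\ell$ and $\mathbb E\|\widehat S\|^2\le C_0s_\ell^2+B^2s_\ell/\beta$. Apply the Cauchy–Schwarz inequality and let $\ell\to\infty$. This gives $\Psi(\beta)\ge1/C_0$.

**(b) Step 1: correlations decay.** Define
$$\chi_\ell=\mathbb E\sum_{|v|=\ell}\|\operatorname{Cov}(y_o,y_v\mid D)\|_F^2 .$$
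We use the following identity (Payaró and Palomar, 2009). If a bounded random vector is observed in independent $\mathcal N(0,\tau^2I)$ noise and $\mathsf C$ is its posterior covariance matrix, then the derivative of $\mathbb E\mathsf C$ with respect to $\tau^{-2}$ is $-\mathbb E\mathsf C^2$.

Apply this to $(w(\xi_v))_{|v|\le k}$, conditionally on the shape of the first $k$ generations, and take the trace of the block of the root. Integrating, and using Fatou's lemma as $k\to\infty$, gives
$$\int_0^\infty\mathbb E\sum_v\|\operatorname{Cov}(w(\xi_o),w(\xi_v)\mid D)\|_F^2\;d(\tau^{-2})\le\mathbb E\|w\|^2 .$$
The integrand is thus finite for almost every $\tau$. Fix such a $\tau$ with $\rho<1$. Since $m=Lw$, the joint block contributes $o(1)$ to $\chi_\ell$. By Lemma A.1, the mixed blocks vanish and the individual block contributes $s_\ell$. Hence $\chi_\ell\to0$.

**Step 2: a recursion.** Let $\delta$ be the change in the posterior mean of $y_o$ when the revealed values at depths less than $j$ are added to $D$. Put $b_j=\mathbb E\|\delta\|^2$, so that $b_0=0$. We claim that for $\ell\ge1$,
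$$b_{j+\ell}\le C\chi_{\ell-1}b_j+C_\ell(b_j^2+\beta),\tag{10}$$
where $C$ does not depend on $\ell$.

A vertex at depth less than $\ell$ is revealed with probability at most $C_\ell\beta$. At this cost we may ignore such vertices. Let $v=1,\dots,k$ be the vertices at depth $\ell$, with parents $v^-$. Treat the subtree of $v$ as an isolated copy of $\mathsf T$, with observable part $D_v$. Let $\bar y_v$ and $\bar y_v+\delta_v$ be the posterior means of $y_v$ in this copy, without and with its revealed values.

Given $D$, let $\mathbb E_0$ draw the revealed values independently across these subtrees, each from its conditional law in the isolated copy. Under $\mathbb E_0$ the $\delta_v$ are independent and centered. Write $\mathsf b(D_v)=\mathbb E_0\|\delta_v\|^2$. For an isolated copy, this has mean $b_j$.

Let $\langle\cdot\rangle$ denote expectation over the latent variables at depths less than $\ell$, given $D$. Extend $\kappa$ bilinearly and put
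$$\phi_v=\frac{\kappa(y_{v^-},\delta_v)}{\kappa(y_{v^-},\bar y_v)},\qquad\mathsf N=\Big\langle(y_o-\langle y_o\rangle)\prod_v(1+\phi_v)\Big\rangle,\qquad\mathsf Z=\Big\langle\prod_v(1+\phi_v)\Big\rangle .$$
Here $1+\phi_v\in[B^{-2},B^2]$ and $|\phi_v|\le C\|\delta_v\|$. By Bayes' rule, the revealed values have density $\mathsf Z$ with respect to $\mathbb E_0$, and they move the posterior mean by $\mathsf N/\mathsf Z$. We must therefore bound $\mathbb E\,\mathbb E_0[\|\mathsf N\|^2/\mathsf Z]$.

If at most one $v$ has $\|\delta_v\|>c/k$, for a small constant $c$, then $\mathsf Z\ge1/(2B^2)$. The opposite event has $\mathbb E_0$-probability at most $Ck^4\sum_{v<v'}\mathsf b(D_v)\mathsf b(D_{v'})$, and we always have $\|\mathsf N\|^2/\mathsf Z\le C^{k+1}$. Expanding the product in $\mathsf N$ gives terms that are multilinear in distinct sets of the $\delta_v$, and hence orthogonal under $\mathbb E_0$. The constant term vanishes. Therefore
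$$\mathbb E_0\frac{\|\mathsf N\|^2}{\mathsf Z}\le2B^2\sum_v\mathbb E_0\|\mathsf N_v\|^2+C^{k+1}\sum_{v<v'}\mathsf b(D_v)\mathsf b(D_{v'}),\tag{11}$$
where $\mathsf N_v=\langle y_o\phi_v\rangle-\langle y_o\rangle\langle\phi_v\rangle$.

Condition on the marks and numbers of children of the vertices at depths less than $\ell$. The $D_v$ are then independent, with densities at most $B^2$ relative to an isolated copy. All exponential moments of $k$ are finite. So the last term of (11) has expectation at most $C_\ell b_j^2$.

For the first term, let $\langle\cdot\rangle'$ and $\operatorname{Cov}'$ refer to the posterior in the tree with the subtree of $v$ deleted. Then $\langle\cdot\rangle$ is $\langle\cdot\rangle'$ reweighted by $\kappa_v=\kappa(y_{v^-},\bar y_v)$, which gives
$$\mathsf N_v=\frac{\operatorname{Cov}'\big(y_o,\kappa(y_{v^-},\delta_v)\big)-\langle\phi_v\rangle\operatorname{Cov}'(y_o,\kappa_v)}{\langle\kappa_v\rangle'}.$$
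Since $\kappa$ is bilinear, $\|\mathsf N_v\|\le C\|\operatorname{Cov}'(y_o,y_{v^-})\|_F\|\delta_v\|$. Mecke's formula at $v^-$ now gives $\mathbb E\sum_v\mathbb E_0\|\mathsf N_v\|^2\le C\chi_{\ell-1}b_j$. This proves (10).

**Step 3: conclusion.** Choose $\ell$ with $C\chi_{\ell-1}\le1/4$. If $\beta\le1/(8C_\ell^2)$, induction on (10) gives $b_{i\ell}\le2C_\ell\beta$ for all $i$. Since $\mathbb E[u_o\mid D]=0$, martingale convergence yields $\Psi(\beta)\le2C_\ell\beta$. ∎
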